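# On optimal step-size adaptation for the (1+1)-ES in noisy environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1+1)-ES without reevaluation is known to converge linearly on the sphere under multiplicative noise when an oracle sets its step-size from the distance to the optimum. We remove the oracle. The one-fifth success rule cannot replace it: under any continuous lower bounded noise, however weak, this rule stalls at a non-optimal point with probability one. Self-adaptation with a heavy-tailed mutation of the step-size does replace it. Using only comparisons, and evaluating each point once, it converges linearly on every smooth strongly convex function, for every noise factor bounded away from zero and for log-normal noise of any variance. For lower bounded noise the rate is explicit. On the sphere, under a doubling condition on the noise, it is within a constant factor of the best rate of any step-size oracle, uniformly in the dimension and the noise level. Under additive noise whose distribution function grows like $t^\alpha$ at its lower bound, the same algorithm reaches precision $\varepsilon$ in $O(\varepsilon^{-\alpha})$ evaluations. For uniform noise, and for Gamma noise of shape $\alpha<2$, no algorithm achieves a better order in $\varepsilon$.

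## 1 Introduction

Evolution Strategies (ESs) minimize a function on $\mathbb R^d$ by sampling Gaussian perturbations of a current point and comparing fitness values. Their speed depends on the step-size, which must shrink at the same pace as the distance to the optimum. The oldest mechanism for this is the one-fifth success rule [16]. Without noise it is well understood. It gives linear convergence, by which we mean a geometric decrease of the error, on the sphere [1], on smooth strongly convex functions [15], and under the Polyak–Łojasiewicz condition [9].

Fitness values are often noisy. For a function $f$ with minimum value $0$, we consider the observations

$$F(x)=f(x)\,e^{\mathcal B}\quad\text{(model pf)},\qquad F(x)=f(x)+\mathcal B\quad\text{(model ad)},\tag{1}$$

where $\mathcal B$ is drawn independently at each evaluation. The noise is proportional to the fitness in the first model and additive in the second. We write $G(t)=P(\mathcal B\le t)$.

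Jebalia and Auger [12] analyzed model **pf** on the sphere in finite dimension, for lower bounded noise and a (1+1)-ES that never reevaluates its parent. Their work and its continuations [13, 14] show that log-linear convergence is preserved when the noise factor is bounded away from zero, and that the algorithm diverges when the factor can be negative. These rates concern the *scale-invariant* algorithm, whose step-size is proportional to the unknown distance to the optimum. That algorithm cannot be implemented.

The obstacle to replacing it was identified by Arnold and Beyer [3] in the limit of infinite dimension. Selection retains parents with lucky evaluations. This improves performance, but it also lowers the success probability, so a low success rate no longer indicates that the step-size is too large. Guarantees for comparison-based methods in noise typically avoid the difficulty by repeating evaluations [4, 5, 11]. On bit strings, where no step-size has to be tracked, omitting reevaluations is provably beneficial [2].

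In this paper we ask whether an implementable (1+1)-ES can do in noise what the oracle does, and we show that it can. We prove four things.

- In model **pf** on the sphere, no step-size rule has a rate better than order $G(1/d)/d$ if $G$ satisfies a doubling condition (Theorem 1).
- The success rule converges prematurely with probability one (Theorem 2).
- One self-adaptive rule, which knows nothing about $f$ or the noise, attains the order $G(1/d)/d$. It converges linearly on all smooth strongly convex functions at every noise level (Theorems 3 and 4).
- The same rule is minimax optimal in the precision for a family of additive noises (Theorem 5).

To our knowledge, this is the first proof of linear convergence under multiplicative noise of arbitrary level for a (1+1)-ES that adapts its own step-size.

Self-adaptation is due to Rechenberg and Schwefel [16, 17]. Heavy-tailed mutation strengths appear in [6], and sampling over a range of dyadic radii in [7]. Potentials that penalize a badly adapted step-size are used in [1, 15], and He [9] pays for successful large steps with the progress they produce. Those analyses are noiseless and rely on success probabilities of order one. Here the success probability can be arbitrarily small, and our estimates must hold uniformly in the level that the offspring has to beat.

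Section 2 defines the algorithms and proves the bound for arbitrary step-sizes. Section 2.1 gives a sufficient condition for linear convergence, and Section 2.2 states the main results. Section 3 contains their proofs.

## 2 Linear convergence of ESs and step-size adaptation

**Assumption 1.** *The function $f$ is differentiable, $\min f=f(0)=0$, and there are $\mu>0$ and a symmetric matrix $H$ such that, for all $x,v$,*

$$\tfrac\mu2\|v\|^2\le f(x+v)-f(x)-\langle\nabla f(x),v\rangle\le\tfrac12v^THv .$$

This assumption is in force throughout. Placing the optimum at $0$ loses no generality. We set

$$\tau=\operatorname{Tr}(H)/\mu\ \ge d,\qquad \delta=\frac1{100\,\tau},\qquad \bar\sigma(x)=4\delta\sqrt{f(x)/\mu}.$$

For the sphere $f(x)=\|x\|^2$ we have $\tau=d$. For condition number $\kappa$ we can take $\tau=\kappa d$. These quantities appear only in the analysis.

**Assumption 2.** *$\mathcal B\ge0$, and $G(t)>0$ for every $t>0$.*

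Adding a constant to $\mathcal B$ changes no comparison, so Assumption 2 says only that the noise is lower bounded. No density or moment is required. The fitness $\|x\|(1+\sigma_\epsilon\mathcal B')$ of [12] is covered, after squaring, whenever the noise factor has a positive lower bound.

The *state* at iteration $n$ consists of the parent $X_n$, a step-size $\sigma_n$, and the noise $b_n$ drawn when the parent was evaluated. The stored fitness $Y_n$ equals $f(X_n)e^{b_n}$ or $f(X_n)+b_n$, according to the model. The offspring is

$$\tilde X_n=X_n+\tilde\sigma_n\mathcal N_n ,$$

where $\mathcal N_n$ is a standard Gaussian vector and $\tilde\sigma_n$ is given by the step-size rule. It is evaluated once, with noise $\mathcal B_n$, which gives a value $\tilde Y_n$. The iteration is a *success* if $\tilde Y_n<Y_n$, and then $(X_{n+1},b_{n+1})=(\tilde X_n,\mathcal B_n)$. Otherwise the parent and its noise are kept.

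The initial state is deterministic, with $X_0\ne0$, $\sigma_0>0$, and $b_0\ge0$ under Assumption 2. Let $T_\varepsilon=\inf\{n:Y_n\le\varepsilon\}$. Under Assumption 2, $f(X_n)\le Y_n\le\varepsilon$ for all $n\ge T_\varepsilon$.

We write $E[\xi;A]=E[\xi\mathbb 1_A]$, and $\wedge,\vee$ for minimum and maximum. We use the Law of Large Numbers (LLN) for martingales [8, Theorem 2.18] in the following form. If $\xi_n$ is $\mathcal F_{n+1}$-measurable and $\sup_nE|\xi_n|^{4/3}<\infty$, then $\sum_{i<n}(\xi_i-E[\xi_i|\mathcal F_i])=o(n)$ almost surely. We also use the Gaussian integral

$$E\,e^{-\|x+s\mathcal N\|^2/(2a^2)}=\Big(1+\frac{s^2}{a^2}\Big)^{-d/2}\exp\Big(-\frac{\|x\|^2}{2(a^2+s^2)}\Big).\tag{2}$$

We first bound what any step-size rule can achieve.

**Theorem 1 (Bound for arbitrary step-sizes).** *Consider model **pf** on the sphere under Assumption 2, and suppose that $G(2t)\le D\,G(t)$ for all $t>0$. Let $\tilde\sigma_n>0$ be chosen in any way before $(\mathcal N_n,\mathcal B_n)$ is drawn, possibly using the optimum, the law $G$ and all past noise values. Then, almost surely,*

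$$\liminf_{n\to\infty}\frac1n\ln f(X_n)\ge-C_D\,\frac{G(1/d)}d,$$

*where $C_D$ depends only on $D$.*

*Proof.* Let $\Delta_n=\ln(f(X_n)/f(\tilde X_n))$ and $\ell_n=\ln(Y_n/\tilde Y_n)=b_n+\Delta_n-\mathcal B_n$. Success means $\ell_n>0$. For $0<z<1$, Markov's inequality and (2) with $a^2/(a^2+s^2)=z^2$ give $P(\|x+s\mathcal N\|\le z\|x\|)\le z^d$. Hence, given the past and $\tilde\sigma_n$,

$$P(d\Delta_n\ge t)\le e^{-t/2}\qquad(t>0).\tag{3}$$

Put $\xi_n=\big(2\Delta_n^+-\ell_n\wedge(2D\Delta_n^+)\big)\mathbb 1_{\{\ell_n>0\}}$ and $\Sigma_n=\ln(f(X_0)/f(X_n))$. We have $\sum_{i<n}\Delta_i\mathbb 1_{\{\ell_i>0\}}=\Sigma_n$ and $\sum_{i<n}\ell_i^+=\ln(Y_0/Y_n)\le\Sigma_n+b_0$. Therefore

$$\Sigma_n\le b_0+\sum_{i<n}\xi_i .$$

If $\Delta_n\le0$, then $\xi_n=0$. Otherwise, condition on the past and on $\Delta_n=\Delta>0$, and let $t=b_n+\Delta$. If $t\ge4D\Delta$, the event $\mathcal B_n\le t/2$ implies $\ell_n\ge2D\Delta$. The mean of $\xi_n$ is then at most $2\Delta G(t)-2D\Delta G(t/2)\le0$. If $t<4D\Delta$, the mean is at most

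$$2\Delta\,G(4D\Delta)\le2D\Delta\,(1+4Dd\Delta)^{\log_2D}\,G(1/d).$$

By (3), the mean of $\xi_n$ given the past is at most $C_DG(1/d)/d$. Since $|\xi_n|\le2D\Delta_n^+$, the LLN applies and gives the claim. □

The constant $D$ is unchanged when $\mathcal B$ is multiplied by a noise level. It is finite whenever $G(t)$ is of order $t^\alpha$ near $0$.

We now define the two rules that we study.

**Success rule.** Fix $a_+,a_->0$ and take $\tilde\sigma_n=\sigma_n$. Set $\sigma_{n+1}=e^{a_+}\sigma_n$ after a success and $\sigma_{n+1}=e^{-a_-}\sigma_n$ after a failure. The one-fifth rule is the case $a_+=4a_-$.

**Heavy-tailed self-adaptation.** Draw an independent integer $K_n$ with $P(K_n=k)=w_k$, and set

$$\tilde\sigma_n=2^{K_n}\sigma_n,\qquad \sigma_{n+1}=\begin{cases}\tilde\sigma_n&\text{after a success,}\\ \sigma_n&\text{after a failure.}\end{cases}\tag{4}$$

The law $w$ is fixed once and for all. We require that, for some $c_0>0$,

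$$w_k\ge c_0k^{-2}\quad(k\ge1),\qquad c_02^{k/8}\le w_k\le c_0^{-1}2^{k/8}\quad(k\le0).\tag{5}$$

For example, take $w_k$ proportional to $k^{-2}$ for $k\ge1$ and to $2^{k/8}$ for $k\le0$. Under this rule a failure changes nothing, so a lucky parent cannot make the step-size collapse. The two tails ensure that a suitable step-size is still tried when $\sigma_n$ is far too small or far too large.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $w$ and may change from line to line.

### 2.1 Sufficient condition for linear convergence

Under rule (4) the state changes only at successes, so we study the chain observed at those times. Let $n_0=0$, and let $n_j$ be the time just after the $j$-th success.

Consider one iteration from a state $(x,\sigma,b)$ with stored fitness $y$, and let $S$ be the success event. A tilde indicates a function of the state evaluated at the offspring $(\tilde x,\tilde\sigma,\mathcal B)$. Define

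$$p=P(S),\qquad q=E[1-\tilde y/y;\,S].$$

**Proposition 1.** *Let $V\ge0$ be a finite function of the state, and let $V_j$ be its value at time $n_j$. Suppose that there are $\theta\in(0,1)$ and $A_1,A_2>0$ such that, in every state,*

$$1/p\le A_1V,\qquad E[\tilde V\mid S]\le\theta V+A_2\,q/p.\tag{6}$$

*Suppose also that $\sup_jEV_j^{4/3}<\infty$. Then, for $0<\varepsilon\le Y_0$,*

$$ET_\varepsilon\le\frac{A_1}{1-\theta}\Big(V_0+A_2\big(1+\ln\tfrac{Y_0}\varepsilon\big)\Big),\qquad\text{and}\qquad \limsup_{n\to\infty}\frac1n\ln Y_n\le-\frac{1-\theta}{A_1A_2}\quad\text{a.s.}$$

*Proof.* Let $\rho_j=1-Y_{n_{j+1}}/Y_{n_j}$, so that $\rho_j\le1\wedge\ln(Y_{n_j}/Y_{n_{j+1}})$. Given the past at time $n_j$, the waiting time $n_{j+1}-n_j$ is geometric with mean $1/p\le A_1V_j$. The next state has the law of the offspring conditioned on $S$, and $\rho_j$ has mean $q/p$.

Let $\nu$ be the first $j$ with $Y_{n_j}\le\varepsilon$. Sum the second inequality of (6) over $j<\nu\wedge l$ and let $l\to\infty$. This gives

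$$(1-\theta)\,E\sum_{j<\nu}V_j\le V_0+A_2E\sum_{j<\nu}\rho_j\le V_0+A_2\big(1+\ln(Y_0/\varepsilon)\big).$$

Since $ET_\varepsilon\le A_1E\sum_{j<\nu}V_j$, the first claim follows.

The sequences $V_{j+1}$, $n_{j+1}-n_j$ and $\rho_j$ are bounded in $L^{4/3}$. Applying the LLN to each of them gives, almost surely,

$$n_{j+1}\le A_1\sum_{i\le j}V_i+o(j)\le\frac{A_1A_2}{1-\theta}\sum_{i\le j}\rho_i+o(j)\le\frac{A_1A_2}{1-\theta}\ln\frac{Y_0}{Y_{n_j}}+o(j).$$

For $n_j\le n<n_{j+1}$ we have $Y_n=Y_{n_j}$ and $j\le n$. This proves the second claim. □

### 2.2 Main results

**Success rule.** The difficulty described in [3] is fatal in every dimension and at every noise level.

**Theorem 2.** *Consider either model under Assumption 2, with $G(0)=0$. For all $a_+,a_->0$, the (1+1)-ES with the success rule converges almost surely to a point different from the optimum.*

*Proof.* See Section 3.3. □

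**Model pf.** The following theorem is our main result.

**Theorem 3.** *Consider model **pf** under Assumption 2, with rule (4). Almost surely,*

$$\limsup_{n\to\infty}\frac1n\ln f(X_n)\le-\frac c\tau\,G\Big(\frac1{100\,\tau}\Big)<0 .$$

*Moreover, with $R_0=\sigma_0/\bar\sigma(X_0)$ and $0<\varepsilon\le Y_0$,*

$$ET_\varepsilon\le\frac C{G(1/(100\tau))}\Big(\tau\big(1+\ln\tfrac{Y_0}\varepsilon\big)+R_0^{1/4}+R_0^{-1/4}\Big).$$

*The constants $c,C$ do not depend on the dimension, the function, the noise or the initial state.*

*Proof.* See Section 3.4. □

In the setting of Theorem 1 we have $\tau=d$ and $G(1/(100d))\ge D^{-7}G(1/d)$. This yields the following.

**Corollary 1.** *In the setting of Theorem 1, the best convergence rate over all step-size rules, including oracles, is of order $G(1/d)/d$. Rule (4) attains it up to a factor that depends only on $D$ and $w$.*

For instance, if $\mathcal B$ is uniform on an interval of length $\eta$, the rate is of order $\min\{1/d,\,1/(\eta d^2)\}$, uniformly in $d$ and $\eta$. Without noise, Theorem 3 gives a rate of order at least $\mu/\operatorname{Tr}(H)$, which matches the guarantees for the success rule in [9, 15].

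The lower bound on the noise can be replaced by a moment condition. This covers Gaussian $\mathcal B$, that is, log-normal noise of any variance.

**Theorem 4.** *Consider model **pf** with rule (4), and let $\mathcal B$ be real-valued with $Ee^{-2d\mathcal B}<\infty$. There is $c'>0$ such that, from every initial state, $\limsup_n\frac1n\ln f(X_n)\le-c'$ almost surely.*

*Proof.* See Section 3.5. □

**Model ad.** The algorithm needs no modification when the noise does not vanish at the optimum.

**Theorem 5.** *Consider model **ad** under Assumption 2, and let $\alpha,\Lambda>0$.*

1. *If $\Lambda^{-1}t^\alpha\le G(t)\le\Lambda t^\alpha$ for $0<t\le1$, then rule (4) satisfies*
$$\limsup_{\varepsilon\to0}\ \varepsilon^\alpha\,ET_\varepsilon\le C_{\alpha,\Lambda}\,\tau^{1+\alpha}.$$
2. *Suppose that $\mathcal B$ has a density $g$ with $\int(\sqrt{g(v)}-\sqrt{g(v-t)})^2dv\le\Lambda|t|^\alpha$ for all $t$. Let any algorithm return a point $\hat x$ after at most $(12\varepsilon)^{-\alpha}/(5\Lambda)$ evaluations. Then $P(f(\hat x)>\varepsilon)\ge1/4$ for some translate $f$ of a function satisfying Assumption 1 with $\mu=1$ and $H=3I$.*

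*Proof.* See Section 3.6. □

Both hypotheses hold with $\alpha=1$ for uniform noise. They also hold for Gamma noise of shape $\alpha<2$, as one sees by splitting the integral at $v=2|t|$. In these cases $f(X_n)=O(n^{-1/\alpha})$ in probability, and this order is minimax optimal in $n$. It is the classical rate for estimating the endpoint of a distribution [10]. Under uniform noise the error is thus $O(1/n)$, whereas the minimax order under Gaussian noise is $n^{-1/2}$ [11, 18].

## 3 Stability

### 3.1 Basics about Gaussian mutations

By rescaling the search space we assume $\mu=1$. Then $\operatorname{Tr}H=\tau$ and $\bar\sigma(x)=4\delta\sqrt{f(x)}$. Assumption 1 gives

$$\|x\|^2\le2f(x)\le\|\nabla f(x)\|^2,\qquad f(tx)\le tf(x)\quad(0\le t\le1),\tag{7}$$

$$\sqrt{f(x+v)}\le\sqrt{f(x)}+\sqrt{v^THv/2}.\tag{8}$$

To obtain (8), note that $f\ge0$ forces $\nabla f(x)^TH^{-1}\nabla f(x)\le2f(x)$, and apply the Cauchy–Schwarz inequality in the upper bound of Assumption 1. In particular $\sqrt f$ is $\sqrt{\tau/2}$-Lipschitz.

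Fix $x\ne0$. For a step-size $s>0$ and a level $u>0$, define

$$\phi(s,u)=P\big(f(x+s\mathcal N)<u\big),\qquad\psi(s,u)=E\big(1-f(x+s\mathcal N)/u\big)^+ .$$

Both are set to $0$ for $u\le0$. For $0<t<1$,

$$t\,\phi(s,(1-t)u)\le\psi(s,u)\le\phi(s,u).\tag{9}$$

**Lemma 1.** *Let $M=(\|x\|^2+ds^2)^{1/2}$.*

*(a) For every $u>0$, $P(f(x+s\mathcal N)\le u)\le\sqrt{2eu}/M\le\sqrt{2eu}/s$.*

*(b) If $s\le2\bar\sigma(x)$, then $\phi\big(s,\,f(x)-s\sqrt{f(x)}\big)\ge1/20$.*

*Proof.* (a) Let $a^2=2u$. By (7), the event implies $\|x+s\mathcal N\|\le a$, so its probability is at most $\sqrt e$ times the quantity (2). The inverse square of that quantity is at least

$$\Big(1+\frac{ds^2}{a^2}\Big)\Big(1+\frac{\|x\|^2}{a^2+s^2}\Big)\ge \frac{M^2}{a^2}.$$

(b) The event $\langle\nabla f(x),\mathcal N\rangle\le-\|\nabla f(x)\|$ has probability greater than $0.15$. The event $\mathcal N^TH\mathcal N\le10\tau$ has probability at least $0.9$. On their intersection,

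$$f(x+s\mathcal N)\le f(x)-s\sqrt{2f(x)}+5\tau s^2\le f(x)-(\sqrt2-0.4)\,s\sqrt{f(x)},$$

and $\sqrt2-0.4>1$. □

The next lemma shows that, below $\bar\sigma(x)$, selection favors a smaller step-size by at most a constant factor, however hard the level is to reach.

**Lemma 2.** *Let $2s\le s'\le\bar\sigma(x)$ and $t=s'/\sqrt{f(x)}$. For every $u>0$,*

$$\phi(s,u)\le400\,\phi(s',(1-t)u).$$

*Proof.* Note that $t\le0.04/d$. If $u\ge f(x)$, the claim follows from Lemma 1(b). Suppose that $u<f(x)$. Let $z$ be the projection of $x$ on the convex set $\{f\le u\}$, so that $f(z)=u$. Put $\lambda=\|x-z\|/s'$.

*Case $\lambda\le\sqrt d$.* By (8),

$$\sqrt{f(x)}\le\sqrt u+s'\sqrt{d\tau/2}\le\sqrt u+0.03\sqrt{f(x)}.$$

Hence $s'\le2\bar\sigma(z)$. Since $u-s'\sqrt u\le(1-t)u$, Lemma 1(b) at $z$ gives $P(f(z+s'\mathcal N)<(1-t)u)\ge1/20$. The density of the law of $z+s'\mathcal N$ with respect to that of $x+s'\mathcal N$ has second moment $e^{\lambda^2}$. By the Cauchy–Schwarz inequality,

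$$\phi(s',(1-t)u)\ge e^{-\lambda^2}/400 .$$

On the other hand, $\{f\le u\}$ lies in a half-space at distance $\lambda s'\ge2\lambda s$ from $x$. Therefore $\phi(s,u)\le e^{-2\lambda^2}$, and the claim follows.

*Case $\lambda>\sqrt d$.* Let $g_s$ be the density of $x+s\mathcal N$, and let $a=s'/s\ge2$. Take $v$ with $f(v)<u$ and put $l=\|v-x\|/s'$. Then $l^2\ge d$, and $t\|v\|\le\sqrt2\,s'$ by (7). Thus

$$\ln\frac{g_s(v)}{g_{s'}((1-t)v)}\le d\ln a-\frac{a^2l^2}2+\frac{(l+\sqrt2)^2}2\le l^2\Big(\ln a+1-\frac{a^2}2\Big)+2\le2 .$$

Also $f((1-t)v)<(1-t)u$. Integrating over $v$ gives

$$\phi(s,u)\le e^2(1-t)^{-d}\phi(s',(1-t)u)\le8\,\phi(s',(1-t)u).\qquad\square$$

The last lemma shows that a step-size which is large for the new parent is accepted only in exchange for progress.

**Lemma 3.** *Let $X=x+s\mathcal N$ and $Q=s/\sqrt{f(X)}$. For all $s,u>0$,*

$$E[Q^{1/3};\,f(X)<u]\le C\,\psi(s,u)^{1/3}.$$

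*Proof.* Write $\phi,\psi$ for $\phi(s,u),\psi(s,u)$. With $M$ as in Lemma 1, let $t=\phi s/(2M)\in(0,1/2]$. The Kullback–Leibler divergence of the law of $(1-t)X$ from that of $X$ is

$$\frac{t^2\|x\|^2}{2s^2}+\frac d2\big((1-t)^2-1-2\ln(1-t)\big)\le\frac{3t^2M^2}{2s^2}.$$

By Pinsker's inequality, their total variation distance is at most $tM/s=\phi/2$. The event $f(X)<u$ implies $f((1-t)X)<(1-t)u$, so $\phi(s,(1-t)u)\ge\phi/2$. Using (9) and then Lemma 1(a), we get

$$\psi\ge\frac{\phi^2s}{4M}\ge\frac{\phi^3s}{10\sqrt u}.$$

The event $\{u/2\le f(X)<u\}$ therefore contributes at most $(\sqrt2s/\sqrt u)^{1/3}\phi\le(15\psi)^{1/3}$.

The event $\{f(X)<u/2\}$ has probability at most $2\psi$. Lemma 1(a) gives $P(Q\ge z)\le\sqrt{2e}/z$, so $EQ^{1/2}\le C$. By Hölder's inequality, this event contributes at most $(EQ^{1/2})^{2/3}(2\psi)^{1/3}$. □

### 3.2 Drift inequalities for self-adaptation

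Fix a state $(x,\sigma,b)$ with stored fitness $y$. In this section the noise has an arbitrary law. In both models,

$$S=\{f(\tilde x)<U\},\qquad U=ye^{-\mathcal B}\ \text{ (model pf)},\qquad U=y-\mathcal B\ \text{ (model ad)}.$$

The level $U$ is independent of $(K,\mathcal N)$. With $s_k=2^k\sigma$ we have $p=E\phi(s_K,U)$. Define

$$r=E\psi(s_K,U)\le p .$$

In model **pf**, $r=q$.

Let $R=\sigma/\bar\sigma(x)$, and let $m$ be the integer with $1/2<2^mR\le1$. Then $2\delta<s_m/\sqrt{f(x)}\le4\delta$. Also, $R\le1/4$ if and only if $m\ge2$. For $\gamma>0$ and $\pi\in(0,1]$, we penalize small and large step-sizes by

$$Z=R^{-\gamma}\,\mathbb 1_{\{R\le1/4\}},\qquad L=R^{1/4}\,\frac{\pi}{\pi\vee G(b)}.$$

The last factor reduces the penalty when the parent's noise is easy to beat.

**Proposition 2.** *There is $\gamma_0\in(0,1/16]$, depending only on $w$, with the following property. For each $\gamma\in(0,\gamma_0]$ there are $\theta_0<1$ and $C$, depending only on $w$ and $\gamma$, such that*

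$$E[\tilde Z;S]\le\theta_0Zp+Cr/\delta .$$

*Proof.* It suffices to prove the inequality conditionally on $U=u>0$. Write $\phi_k=\phi(s_k,u)$, $\psi_k=\psi(s_k,u)$ and $I_k=E[\tilde Z;S\mid K=k]$. Then $p=\sum w_k\phi_k$ and $r=\sum w_k\psi_k$.

Given $K=k$, (8) yields $1/\tilde R\le(2^kR)^{-1}+\chi$, where $\chi=4\delta\sqrt{\mathcal N^TH\mathcal N/2}$ satisfies $E\chi^2\le1$. If $u\le f(x)$, the term $\chi$ can be omitted on $S$. Hence

$$I_k\le(2^kR)^{-\gamma}\phi_k+\mathbb 1_{\{u>f(x)\}}.\tag{10}$$

*Very small step-sizes.* For an integer $m_0\ge2$, put

$$\Phi(\gamma)=\sum_{k\le0}w_k(2^{-\gamma k}-2^{-\gamma})-\frac1{400}\sum_{k=1}^{m_0}w_k(2^{-\gamma}-2^{-\gamma k}).$$

By (5), $\Phi$ is smooth for $|\gamma|<1/8$, and $\Phi(0)=0$. Since $\sum_{k\ge1}kw_k=\infty$, we can fix $m_0$ so that $\Phi'(0)<0$. Choose $\gamma_0\le1/16$ such that $\Phi\le0$ on $(0,\gamma_0]$.

Suppose that $m\ge m_0$, and let $\phi_*=\sup_{k\le0}\phi_k$. Lemma 2 gives $\phi_k\ge\phi_*/400$ for $1\le k\le m_0$. Therefore

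$$\sum_kw_k(2^{-\gamma k}-2^{-\gamma})\phi_k\le\phi_*\Phi(\gamma)\le0 .$$

Together with (10), this gives $E[\tilde Z;S]\le2^{-\gamma}Zp+\mathbb 1_{\{u>f(x)\}}$.

If $u>f(x)$, then $p\ge w_0/20$ by Lemma 1(b). Moreover $Z\ge2^{\gamma m}$. So there is $m_1\ge m_0$, depending only on $w$ and $\gamma$, such that the indicator is at most $\frac12(1-2^{-\gamma})Zp$ whenever $m\ge m_1$. For these $m$ the claim holds with $\theta_0=(1+2^{-\gamma})/2$.

*Other step-sizes.* Suppose that $m<m_1$. We show that $\sum w_kI_k\le Cr/\delta$.

First let $k<m$. Lemma 2 and (9) give $\phi_k\le200\psi_m/\delta$. Lemma 1(b) and (9) give $\mathbb 1_{\{u>f(x)\}}\le10\psi_m/\delta$. Hence $I_k\le C2^{\gamma(m-k)}\psi_m/\delta$ by (10). Since $m<m_1$, (5) gives $w_k\le C2^{(k-m)/8}w_m$. It follows that

$$\sum_{k<m}w_kI_k\le Cw_m\psi_m/\delta\le Cr/\delta .$$

Now let $k\ge m$ with $I_k\ne0$. Then some point $v$ satisfies $f(v)<u$ and $\bar\sigma(v)\ge4s_k>2\bar\sigma(x)$. Thus $u>4f(x)$ and $s_k<\delta\sqrt u$. Consequently

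$$Ef(x+s_k\mathcal N)\le f(x)+\tau s_k^2/2\le u/2,$$

so $\psi_k\ge1/2$. By (10), $I_k\le3\le6\psi_k$. Therefore $\sum_{k\ge m}w_kI_k\le6r$. □

From now on $\gamma=\frac34\gamma_0$. Proposition 2 then applies to both $Z$ and $Z^{4/3}$, and we take the same $\theta_0$ for both.

**Proposition 3.** *For $i\in\{1,4/3\}$,*

$$E[\tilde L^i;S]\le C\,(r/\delta)^{i/4}\,\pi^{1-i/4}.$$

*Proof.* Let $a=i/4\le1/3$. Lemma 3 and Jensen's inequality give

$$E[\tilde R^a;S\mid K,\mathcal B]\le C\big(\psi(s_K,U)/\delta\big)^a .$$

Put $\omega=\pi/(\pi\vee G(\mathcal B))$, so that $\tilde L^i\le\tilde R^a\omega$. By Hölder's inequality,

$$E[\tilde L^i;S]\le C(r/\delta)^a\big(E\omega^{1/(1-a)}\big)^{1-a}.$$

For every law of the noise, $P(G(\mathcal B)\le t)\le t$. Hence

$$E\omega^{1/(1-a)}\le\int_0^\infty(1\wedge(\pi/t))^{1/(1-a)}dt=\pi/a.\qquad\square$$

We next bound the waiting time. By (5), $w_m^{-2}\le Cm^4\le CZ$ if $m\ge2$, and $w_m^{-2}\le C2^{-m/4}\le CR^{1/4}$ if $m\le1$. Thus

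$$w_m^{-1}\le w_m^{-2}\le C(Z+R^{1/4}).\tag{11}$$

Call $\pi$ *admissible* for the state if $\pi\le P(U\ge(1-\delta)f(x))$. This probability is always at least $G(b)$, because $\mathcal B\le b$ implies $U\ge f(x)$.

**Proposition 4.** *Let $V=Z+L$. There is $\theta<1$, depending only on $w$, such that whenever $\pi$ is admissible,*

$$\pi\le CVp,\qquad E[\tilde V\mid S]\le\theta V+\frac{Cr}{\delta p},\tag{12}$$

$$E[\tilde Z^{4/3}\mid S]\le\theta Z^{4/3}+\frac{Cr}{\delta p},\qquad E[\tilde L^{4/3}\mid S]\le V+\frac{Cr}{\delta p}.\tag{13}$$

*Proof.* Given $K=m$, Lemma 1(b) shows that $f(\tilde x)<(1-2\delta)f(x)$ with probability at least $1/20$, independently of $U$. Hence $p\ge w_m(\pi\vee G(b))/20$. With (11), this gives $\pi\le CVp$.

By Proposition 3 and Young's inequality, $E[\tilde L^i;S]\le\eta\pi+C_\eta r/\delta$ for every $\eta>0$. By the inequality just proved, we can choose $\eta$, depending only on $w$, so that $\eta\pi\le\frac12(1-\theta_0)Vp$. Together with Proposition 2, this proves the other three inequalities with $\theta=(1+\theta_0)/2$. □

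### 3.3 Success rule: non convergence for lower bounded noise

*Proof of Theorem 2.* In this proof, constants may depend on $a_\pm$. Let $\zeta_n=\ln(\sigma_n/\sqrt{f(X_n)})$.

*Step 1: almost surely, $\zeta_n$ does not tend to $+\infty$.* Put $Q_n=a_++\ln(\sigma_n/\sqrt{f(\tilde X_n)})$. By Lemma 1(a), $P(Q_n\ge t\mid\text{past})\le Ce^{-t}$. A success gives $\zeta_{n+1}=Q_n$, and a failure gives $\zeta_{n+1}=\zeta_n-a_-$.

Fix $M\ge1$. On the event $\zeta_n\to\infty$ there are infinitely many successes. Each sufficiently late success, at iteration $i$ say, has $Q_i\ge M$ and is followed by at most $Q_i/a_-$ consecutive failures. By the LLN,

$$n\le O(1)+\sum_{i<n}(1+Q_i/a_-)\mathbb 1_{\{Q_i\ge M\}}\le CMe^{-M}n+o(n).$$

This is impossible for large $M$.

*Step 2: stalling has positive probability.* Fix $M$ and suppose that $\sigma_n\le M\sqrt{f(X_n)}$. Let $p_*=a_-/(2(a_++a_-))$. Since $G(0)=0$, we can choose $t>0$ with $G(2t)<p_*$.

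The function $\sqrt f$ is Lipschitz and $f(X_n)\le Y_0$. Hence there is $\lambda>0$, depending only on $t,\tau,Y_0$, with the following property. On the closed ball $\mathbb B$ of center $X_n$ and radius $\lambda\sqrt{f(X_n)}$, the function $f$ is positive, and both $f$ and $\ln f$ vary by at most $t$.

Consider the three events

- $\mathcal B_n\le t$;
- $\#\{1\le i\le l:\mathcal B_{n+i}\le2t\}\le p_*l$ for every $l\ge1$;
- $Me^{a_++a_-}\sum_{l\ge0}e^{-a_-l/2}\|\mathcal N_{n+l}\|\le\lambda$.

They are independent of one another and of the past, and their probabilities do not depend on $n$. The first has probability $G(t)>0$. The second has positive probability because it asks a random walk with negative drift to stay non-positive. The third has positive probability because the series has finite mean and its independent terms can each be arbitrarily small.

On their intersection, we claim that for every $l\ge0$,

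$$\sigma_{n+l}\le\sigma_ne^{a_++a_-}e^{-a_-l/2}\qquad\text{and}\qquad\tilde X_{n+l}\in\mathbb B .$$

Assume this for all smaller indices. A success at iteration $n+i$, with $1\le i<l$, requires $\tilde Y_{n+i}<Y_{n+1}\le\tilde Y_n$, and therefore $\mathcal B_{n+i}\le2t$. So at most $1+p_*l$ of the iterations $n,\dots,n+l-1$ are successes. This gives the bound on $\sigma_{n+l}$. The third event then gives $\tilde X_{n+l}\in\mathbb B$, which proves the claim. The step lengths are summable, so the parent converges to a point of $\mathbb B$, and $0\notin\mathbb B$.

*Conclusion.* By Step 1, almost surely there is an integer $M$ such that $\sigma_n\le M\sqrt{f(X_n)}$ infinitely often. By Step 2, the conditional probability of converging to a non-zero point, given the first $n$ iterations, does not tend to $0$. By Lévy's zero-one law, this event occurs almost surely. □

### 3.4 Model pf: linear convergence for lower bounded noise

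*Proof of Theorem 3.* Take $\pi=G(\delta)$. If $\mathcal B\le\delta$, then $U\ge e^{-\delta}y\ge(1-\delta)f(x)$. So $\pi$ is admissible in every state. Since $r=q$, (12) gives (6) with $A_1=C/G(\delta)$ and $A_2=C/\delta$.

Because $r\le p$, iterating (12) shows that $\sup_jEV_j<\infty$. The inequalities (13) then show that $Z^{4/3}$ and $L^{4/3}$ have bounded expectations at the times $n_j$. Thus Proposition 1 applies. The theorem follows from $V_0\le R_0^{-1/4}+R_0^{1/4}$ and $f(X_n)\le Y_n$. □

### 3.5 Model pf: linear convergence for unbounded noise

*Proof of Theorem 4.* Lower bounded noise is covered by Theorem 3, so assume that $G>0$ on $\mathbb R$. In this proof, constants may depend on $d$, $\tau$ and $G$, but not on the state. Choose $b_*>0$ with

$$E[e^{-d\mathcal B};\,\mathcal B<-b_*]\le(1-\theta_0)/4 .$$

Set $\pi=G(-b_*)$ and $J=e^{-db}\,\mathbb 1_{\{b<-b_*\}}$.

If $b\ge-b_*$, then $\pi$ is admissible, and (12) gives $1/p\le C(Z+L)$.

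If $b<-b_*$, then $L=R^{1/4}$. With probability $G(0)$ we have $U\ge y=f(x)e^b$. The set $\{f<y\}$ contains the open ball of center $0$ and radius $\sqrt{2y/\tau}$. All points of this ball are within $2\sqrt{2f(x)}$ of $x$, so the density of $x+s_m\mathcal N$ is at least $cf(x)^{-d/2}$ there. Hence $p\ge cw_me^{db/2}$. By (11),

$$1/p\le Cw_m^{-1}e^{-db/2}\le J+Cw_m^{-2}\le J+C(Z+L).$$

Thus there is $C_1$ such that $W=C_1(Z+L)+J$ satisfies $Wp\ge1$ in every state.

Proposition 3 and Young's inequality give $C_1E[\tilde L;S]\le(1-\theta_0)/4+Cr$. The choice of $b_*$ gives $E[\tilde J;S]\le(1-\theta_0)/4$. With Proposition 2,

$$E[\tilde W;S]\le\theta_0C_1Zp+\frac{1-\theta_0}2+Cr\le\frac{1+\theta_0}2\,Wp+Cq .$$

So $W$ satisfies (6), and its expectation at the times $n_j$ is bounded.

Proposition 2 bounds the expectation of $Z^{4/3}$ at these times. Proposition 3 and the moment assumption give $E[\tilde L^{4/3}+\tilde J^{4/3};S]\le C\le CWp$, which bounds those of $L^{4/3}$ and $J^{4/3}$. Proposition 1 therefore yields $\limsup_n\frac1n\ln Y_n\le-c'$.

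Finally, $\ln f(X_n)=\ln Y_n-b_n$. Since $E\mathcal B^-<\infty$, we have $b_n^-\le b_0^-\vee\max_{i<n}\mathcal B_i^-=o(n)$ almost surely. □

### 3.6 Model ad: optimal convergence for lower bounded noise

*Proof of Theorem 5, part 1.* In this proof, constants may depend on $\alpha$ and $\Lambda$. The hypothesis implies that $G(t)$ is within constant factors of $(t\wedge1)^\alpha$ for all $t>0$.

Define $V=Z+L$ with the state-dependent value $\pi=G(\delta y)$. This value is admissible, because $\mathcal B\le\delta y$ implies $U\ge(1-\delta)y\ge(1-\delta)f(x)$. At a success $\pi$ cannot increase, and $L$ is non-decreasing in $\pi$. Hence (12) and (13) remain valid.

*Step 1: $r\le Cq$.* Let $A=\{f(\tilde x)<y/2\}$. On $A\cap\{\mathcal B\le y/4\}$ we have $\tilde y\le3y/4$. Thus $q\ge P(A)G(y/4)/4$, and so

$$P(A)\,(y\wedge1)^\alpha\le Cq.\tag{14}$$

Now $r=E[(y-\tilde y)/U;S]$. The event $A$ contributes at most $P(A)G(y)\le Cq$. On $S\setminus A$ we have $U>y/2$, so this event contributes at most $2q$.

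*Step 2: a weighted drift inequality.* On $S$, let $\ell=\ln\frac{y\wedge1}{\tilde y\wedge1}\ge0$. If $\ell\le\ln2$, then $\ell\le2(1-\tilde y/y)$. If $\ell>t\ge\ln2$, then $A$ occurs and $\mathcal B\le e^{-t}(y\wedge1)$. By (14), $P(S,\ \ell>t)\le Ce^{-\alpha t}q$ for $t\ge\ln2$. It follows that $E[\ell^4e^{\alpha\ell/2};S]\le Cq$.

Let $0<\beta\le\alpha/8$ and $\bar q=q/p\le1$. Since $e^{\beta\ell}-1\le\beta\ell e^{\beta\ell}$,

$$E[(e^{\beta\ell}-1)^4\mid S]\le C\beta^4\bar q,$$

with $C$ independent of $\beta$. By (13) and Step 1, $E[\tilde V^{4/3}\mid S]\le C(V^{4/3}+V+\bar q/\delta)$. Hölder's inequality now gives

$$E[\tilde V(e^{\beta\ell}-1)\mid S]\le C\beta\,\bar q^{1/4}\big(V+V^{3/4}+(\bar q/\delta)^{3/4}\big)\le C\beta\,(V+\bar q/\delta).$$

Put $h(y)=(y\wedge1)^{-\beta}$, so that $h(\tilde y)=h(y)e^{\beta\ell}$. Fix $\beta$ small enough and add (12). For some $\theta'<1$ we obtain

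$$E[h(\tilde y)\tilde V\mid S]\le\theta'h(y)V+Ch(y)\,\bar q/\delta.\tag{15}$$

*Step 3: summation.* We use the notation of the proof of Proposition 1, with $\varepsilon<1\wedge Y_0$. Since $h$ is non-increasing,

$$\sum_{j<\nu}h(Y_{n_j})\rho_j\le h(\varepsilon)+\int_\varepsilon^{Y_0}h(v)\frac{dv}v\le C\varepsilon^{-\beta}+(\ln Y_0)^+ .$$

Summing (15) as in that proof gives

$$E\sum_{j<\nu}h(Y_{n_j})V_j\le C\varepsilon^{-\beta}/\delta$$

for all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\in(0,1/2]$ depends on the initial state.

For $j<\nu$, the mean waiting time after $n_j$ is at most $CV_j/G(\delta\varepsilon)$, by (12). Hence $ET_{\varepsilon_0}<\infty$. Moreover, the expected number of iterations with $\varepsilon<Y_n\le2\varepsilon$ is at most

$$\frac{C\varepsilon^{-\beta}}{\delta\,h(2\varepsilon)\,G(\delta\varepsilon)}\le C\tau^{1+\alpha}\varepsilon^{-\alpha}.$$

Apply this to those of $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that do not exceed $\varepsilon_0$, and add the results. We get $ET_\varepsilon\le ET_{\varepsilon_0}+C\tau^{1+\alpha}\varepsilon^{-\alpha}$. □

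*Proof of Theorem 5, part 2.* We use the standard testing argument, in the spirit of [11, 18]. Let

$$f_\pm(x)=\|x\|^2\pm6\varepsilon\sin\big(x_1/\sqrt{6\varepsilon}\big)+c_\varepsilon,$$

where $c_\varepsilon$ makes the minimum equal to $0$. By symmetry, it is the same for both signs. The Hessians lie between $I$ and $3I$. Evaluating at $x_1=\mp\sqrt{6\varepsilon}/2$ shows that $c_\varepsilon\ge6\varepsilon(\sin\frac12-\frac14)>\varepsilon$. Thus $f_++f_->2\varepsilon$, and the sets $\{f_\pm\le\varepsilon\}$ are disjoint.

Since $|f_+-f_-|\le12\varepsilon$, the two laws of an evaluation at any point have Hellinger affinity at least $1-\frac\Lambda2(12\varepsilon)^\alpha$. Condition on the internal randomness of the algorithm, and integrate out its $n$ observations from the last to the first. The two laws of the whole run then have affinity at least $1-\frac{n\Lambda}2(12\varepsilon)^\alpha\ge0.9$. Their total variation distance is at most $\sqrt{1-0.9^2}<1/2$. The two failure probabilities therefore sum to at least $1/2$. □

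## 4 Discussion and conclusion

Without noise, the scale-invariant (1+1)-ES is a good model of the algorithm with the one-fifth success rule. Theorem 2 shows that this stops being true under arbitrarily weak noise if the parent is not reevaluated. The linear convergence found in [12, 14] can nevertheless be achieved. Heavy-tailed self-adaptation achieves it from comparisons alone, on all smooth strongly convex functions and at every noise level.

For lower bounded multiplicative noise, the running time bound depends on the noise through one number: the probability that an evaluation lies within a relative distance of order $1/\tau$ of its best possible value. The variance plays no role and may be infinite. The behavior of the noise near its lower bound also determines the rate under additive noise.

The results have three limits. First, the constants given by the proofs are very large. Condition (5) constrains only the tails of $w$, and we have not studied which laws perform well in practice. Second, Corollary 1 compares rule (4) with other step-size rules for the (1+1)-ES without reevaluation, on the sphere and under the doubling condition. It makes no claim about strategies with populations or recombination. Third, the optimality in Theorem 5 holds among all algorithms, but concerns the dependence on the precision and not on the dimension.
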